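# The minimax rate for estimating the misclassification probability of a distance-based classifier for normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which covariance matrices the unconditional misclassification probability of the bias-corrected Euclidean distance classifier can be estimated, and how accurately. We treat two normal populations with arbitrary positive definite covariance matrices, dimension at least two and sample sizes at least four. Up to absolute constants, we determine the smallest mean squared error (MSE) attainable in the worst case over the mean vectors. This gives a necessary and sufficient condition for the existence of a uniformly consistent estimator. The lower bound holds even if the covariance matrices are known. The plug-in estimator of Watanabe, Hyodo, Yamada and Seo attains it without knowing them, including in cases where the discriminant function is not asymptotically normal. Leave-one-out cross-validation is uniformly consistent under the same condition, but its MSE can be larger by a power of the sample size.

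*Key words and phrases.* Expected probability of misclassification, minimax rate, spiked covariance matrix, cross-validation.

## 1. Introduction

An observation $\mathbf x\in\mathbb R^p$ is to be assigned to a population $G_1$ or $G_2$. From $G_\ell$, which has mean $\boldsymbol\mu_\ell$ and covariance matrix $\Sigma_\ell$, we have a sample $\mathbf x_{\ell1},\dots,\mathbf x_{\ell n_\ell}$ with mean $\bar{\mathbf x}_\ell$ and unbiased sample covariance matrix $S_\ell$. The rule of Chan and Hall [5] and Aoshima and Yata [1] chooses $G_1$ when

$$W=\{2\mathbf x-(\bar{\mathbf x}_1+\bar{\mathbf x}_2)\}^\top(\bar{\mathbf x}_1-\bar{\mathbf x}_2)+n_1^{-1}\operatorname{tr}S_1-n_2^{-1}\operatorname{tr}S_2$$

is positive. We study $e=e(2|1)=\Pr(W\le0\mid\mathbf x\sim G_1)$, where the probability is taken over both $\mathbf x$ and the samples. Results for $e(1|2)$ follow by exchanging the labels.

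Watanabe, Hyodo, Yamada and Seo [12], continuing [11], gave a plug-in estimator of $e$ built on a normal approximation. They proved that this estimator and leave-one-out cross-validation (CV) are consistent, for populations that need not be normal. One of their assumptions is

$$\operatorname{tr}\Sigma_\ell^4/(\operatorname{tr}\Sigma_\ell^2)^2\to0,\tag{1.1}$$

which excludes strongly spiked covariance matrices. For such matrices, Aoshima and Yata [2] recovered asymptotic normality by changing the classifier.

Is (1.1) needed only by this method, or does every estimator of $e$ need a condition of this kind? We answer this for normal populations. Suppose, for example, that $p\ge2$, $n_1,n_2\ge4$, and that $\Sigma_1=\Sigma_2=\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Put $m=n_1n_2/(n_1+n_2)$. Then the minimax MSE over the mean vectors is, up to absolute constants,

$$\frac1m+\frac{\lambda_1^2}{\operatorname{tr}\Sigma^2+m\lambda_p^2}.\tag{1.2}$$

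So (1.1) is not necessary for consistency, and it does not guarantee the rate $1/m$. If the second term of (1.2) does not tend to zero, no estimator is uniformly consistent, even when $\Sigma$ is known. We also find the rate for every positive definite pair $\Sigma_1,\Sigma_2$, and prove that the estimator of [12] attains it without modification.

Related difficulties are known in other settings. Leeb and Pötscher [9] showed that the risk of certain shrinkage estimators cannot be estimated uniformly consistently. Laber and Murphy [8] studied the nonregularity of the test error of linear classifiers in fixed dimension. Nachum, Urbanke and Weinberger [10] obtained minimax lower bounds for $k$-fold CV. For the present problem, we know of no published lower bound valid for all estimators, and of no published MSE bound valid for all covariance matrices.

Section 2 states the results, Section 3 evaluates the rate in examples, and Section 4 concludes. The longer proofs are in the Appendix.

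## 2. Minimax estimation of the misclassification probability

**2.1. Statistical model.** All observations are independent, and throughout we assume:

(N) $G_\ell=\mathcal N_p(\boldsymbol\mu_\ell,\Sigma_\ell)$ with $\Sigma_\ell$ positive definite, $p\ge2$, and $n_1,n_2\ge4$.

We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. No constant depends on $p$, $n_\ell$, $\boldsymbol\mu_\ell$ or $\Sigma_\ell$.

Let $\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$, $\hat\delta=\bar{\mathbf x}_1-\bar{\mathbf x}_2$, $V_\ell=\Sigma_\ell/n_\ell$ and $V=V_1+V_2$. The probability $e=e(\delta)$ depends on the means only through $\delta$. Define

$$\nu^2=\operatorname{tr}V^2,\qquad \tau^2=\operatorname{tr}(\Sigma_1V)+\nu^2,\qquad \kappa=\lambda_{\max}(\Sigma_1V),$$

$$B=\Sigma_1+\tau I_p,\qquad b=\lambda_{\min}(B),$$

$$\rho_1=\frac{\nu^2}{\tau^2},\qquad \rho_2=\frac{\lambda_{\max}(BV)}{b^2},\qquad L=1+\log\frac{\tau^2}{\tau^2-\kappa}.$$

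The minimax rate will be

$$\rho=\rho_1L^2+\rho_2.\tag{2.1}$$

We also put $\rho_0=\rho_1+\rho_2$. Since $\tau^2-\kappa\ge\nu^2$, we have $1\le L\le1+\log(1/\rho_1)$. Hence $\rho_1L^2\le2$, and $\rho\to0$ if and only if $\rho_0\to0$. Also $\rho_2\le(\kappa+\tau\nu)/\tau^2\le2$.

**2.2. Accuracy of the normal approximation.** For $\mathbf x\sim G_1$, the mean and variance of $W$ are $\mu=\|\delta\|^2$ and

$$\sigma^2=4\{\delta^\top\Sigma_1\delta+\operatorname{tr}(\Sigma_1V)+\delta^\top V_2\delta\}+2\sum_{\ell=1}^2\frac{n_\ell}{n_\ell-1}\operatorname{tr}V_\ell^2;$$

see [12, Lemma A.2]. Let $e^*$ be the misclassification probability conditional on the samples, so that $e=\mathrm Ee^*$.

**Theorem 2.1.** *Under* (N), *for every $\delta$,*

$$|e-\Phi(-\mu/\sigma)|\le\mathrm E|e^*-\Phi(-\mu/\sigma)|\lesssim\sqrt\rho.$$

*Proof.* See Appendix B.

**2.3. The plug-in estimator and its MSE.** Let $\ell'=3-\ell$. Let $\hat a_\ell$ and $\hat d_\ell$ be the averages of

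$$\tfrac14\{(\mathbf x_{\ell i}-\mathbf x_{\ell j})^\top(\mathbf x_{\ell k}-\mathbf x_{\ell l})\}^2$$

and

$$\tfrac12(\mathbf x_{\ell i}-\mathbf x_{\ell' i'})^\top(\mathbf x_{\ell k}-\mathbf x_{\ell l})(\mathbf x_{\ell k}-\mathbf x_{\ell l})^\top(\mathbf x_{\ell j}-\mathbf x_{\ell' j'}),$$

respectively, over distinct $i,j,k,l$ and distinct $i',j'$. They are unbiased for $\operatorname{tr}\Sigma_\ell^2$ and $\delta^\top\Sigma_\ell\delta$. Carrying out the summations gives the closed forms in [12, Section 2.3]. The estimator of [12] is $\hat e=\Phi(-\hat\mu/\hat\sigma)$, where

$$\hat\mu=\|\hat\delta\|^2-\frac{\operatorname{tr}S_1}{n_1}-\frac{\operatorname{tr}S_2}{n_2},$$

$$\hat\sigma^2=4\Big\{\max(0,\hat d_1)+\frac{\hat a_1}{n_1}+\frac{\operatorname{tr}(S_1S_2)+\max(0,\hat d_2)}{n_2}\Big\}+\sum_{\ell=1}^2\frac{2\hat a_\ell}{n_\ell(n_\ell-1)}.$$

**Theorem 2.2.** *Under* (N), *for every $\delta$, we have $\mathrm E\{\hat e-\Phi(-\mu/\sigma)\}^2\lesssim\rho_0$ and $\mathrm E(\hat e-e)^2\lesssim\rho$.*

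*Proof.* See Appendix C.

**2.4. Optimality among all estimators.** The main result is as follows.

**Theorem 2.3.** *Under* (N),

$$\inf_{\check e}\sup_{\boldsymbol\mu_1,\boldsymbol\mu_2}\mathrm E(\check e-e)^2\ \asymp\ \sup_{\boldsymbol\mu_1,\boldsymbol\mu_2}\mathrm E(\hat e-e)^2\ \asymp\ \rho.$$

*The infimum is over all estimators, including those that use the true $\Sigma_1$ and $\Sigma_2$.*

*Proof.* The upper bound is Theorem 2.2. The lower bound is proved in Appendix D.

Along a sequence of designs $(p,n_1,n_2,\Sigma_1,\Sigma_2)$, call $\check e$ *uniformly consistent* if $\check e-e\to0$ in probability for every sequence of mean vectors. For estimators with values in $[0,1]$, this is equivalent to the maximal MSE tending to zero.

**Corollary 2.1.** *Under* (N), *a uniformly consistent estimator exists if and only if $\rho_0\to0$. Whenever one exists, $\hat e$ is one.*

**Corollary 2.2.** *Assume* (N), *$\Sigma_1=\Sigma$ and $\Sigma_2=a\Sigma$. If $m=(1/n_1+a/n_2)^{-1}\ge1$, then $\rho$ is of the order* (1.2).

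*Proof.* Let $\psi$ be the second term of (1.2). Since $V=\Sigma/m$,

$$\rho_1=\frac1{m+1},\qquad \rho_2=\frac{\lambda_1^2+\tau\lambda_1}{mb^2},\qquad mb^2\asymp\operatorname{tr}\Sigma^2+m\lambda_p^2.$$

From $\tau\lambda_1\le\lambda_1^2+b^2$ we get $\psi\lesssim\rho_2\lesssim\psi+1/m$. Because $p\ge2$, we have $\tau^2-\kappa\ge(\operatorname{tr}\Sigma^2+m\lambda_p^2)/m^2$. Thus $L\le1+\log(1+m\psi)$, and $\rho_1L^2\lesssim1/m+\psi$. □

**2.5. Comparison with leave-one-out cross-validation.** Let $c(2|1)$ be the proportion of indices $j$ for which $\mathbf x_{1j}$ is misclassified by the rule computed without it.

**Proposition 2.1.** *Assume* (N).

(i) *For every $\delta$, $\mathrm E\{c(2|1)-e\}^2\lesssim\rho^{1/5}$. Hence CV is uniformly consistent if and only if $\rho_0\to0$.*

(ii) *Let $n_1=n_2=n$, $\Sigma_1=I_2$ and $\Sigma_2=\operatorname{diag}(\sqrt n,1)$. Then $\rho\asymp n^{-1/2}\log^2n$, whereas $\mathrm E\{c(2|1)-e\}^2\gtrsim n^{-1/4}$ at $\delta=0$ for all large $n$.*

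*Proof.* See Appendix E.

## 3. Examples

Table 1 lists some consequences of Corollary 2.2 and Proposition 2.1.

**Table 1.** Order of the minimax MSE for normal populations with $n_1=n_2=n$

| | Covariance matrices | Order |
|---|---|---|
| (a) | The simulation design of [12] ($\Sigma_2=1.2\Sigma_1$, bounded condition number) | $1/n$ |
| (b) | $\Sigma_1=\Sigma_2=I_2$ | $1/n$ |
| (c) | $\Sigma_1=\Sigma_2=\operatorname{diag}(p^\alpha,1,\dots,1)$, $p=n$, $0\le\alpha<1/2$ | $n^{2\alpha-1}$ |
| (d) | As in (c), with $\alpha\ge1/2$ | $1$ |
| (e) | $\Sigma_1=\Sigma_2$, unit variances, all correlations $1/2$ | $p^2/(p^2+n)$ |
| (f) | $\Sigma_1=I_2$, $\Sigma_2=\operatorname{diag}(\sqrt n,1)$ | $n^{-1/2}\log^2n$ |

In (b), condition (1.1) fails, and at $\delta=0$ the limit of $W/\sigma$ is a Laplace distribution. The plug-in estimator still has MSE of order at most $1/n$. In (c), condition (1.1) holds, but for $\alpha>0$ no estimator has worst-case MSE of order $1/n$. In (e), uniformly consistent estimation is possible exactly when $p=o(\sqrt n)$. Case (f) shows that the logarithm in (2.1) cannot be removed.

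## 4. Conclusion

Under (N), the quantity (2.1) is the minimax rate for estimating $e(2|1)$, and the estimator of [12] attains it for every pair of covariance matrices. Where that estimator fails to be uniformly consistent, so does every other. The lower bound also applies to any larger model that contains the normal populations. The upper bounds use normality, and we do not claim them for other distributions.

## Appendix

### A. Preliminary

Write $\|Q\|_q=(\mathrm E|Q|^q)^{1/q}$. A polynomial $Q$ of degree at most $d$ in jointly normal variables satisfies

$$\|Q\|_q\le(q-1)^{d/2}\|Q\|_2\qquad(q\ge2);\tag{A.1}$$

see [7, Chapter 5]. Together with Hölder's inequality, this bounds any fixed norm of a product of such polynomials by a constant times the product of their $L^2$ norms.

For a nonzero normal vector $g$, possibly noncentral or degenerate,

$$\Pr(\|g\|^2\le x\,\mathrm E\|g\|^2)\le2\sqrt x\qquad(x>0).\tag{A.2}$$

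To see this, rotate so that the coordinates are independent. A normal variable $g_j$ satisfies $\mathrm E\exp(-sg_j^2/2)\le(1+s\mathrm Eg_j^2)^{-1/2}$ for $s>0$. Hence $\mathrm E\exp(-s\|g\|^2/2)\le(1+s\mathrm E\|g\|^2)^{-1/2}$. Markov's inequality with $s=1/(x\mathrm E\|g\|^2)$ gives (A.2).

Put $\bar{\mathbf y}_\ell=\bar{\mathbf x}_\ell-\boldsymbol\mu_\ell$. Then $W=X+2\hat\delta^\top(\mathbf x-\boldsymbol\mu_1)$, where

$$X=\mu-2\delta^\top\bar{\mathbf y}_2+\|\bar{\mathbf y}_2\|^2-\|\bar{\mathbf y}_1\|^2+\frac{\operatorname{tr}S_1}{n_1}-\frac{\operatorname{tr}S_2}{n_2}.$$

With $R=(\hat\delta^\top\Sigma_1\hat\delta)^{1/2}$, this gives

$$e^*=\Phi\{-X/(2R)\},\qquad \mathrm EX=\mu,\qquad \sigma^2=4\mathrm ER^2+\operatorname{var}X.$$

Let $\kappa=\kappa_1\ge\dots\ge\kappa_p$ be the eigenvalues of $V^{1/2}\Sigma_1V^{1/2}$, with orthonormal eigenvectors $o_j$. Put $h_j=V^{1/2}o_j$, so that $\|h_j\|^2\le\nu$. Write $\delta=\sum\theta_jh_j$ and $\hat\delta=\sum Z_jh_j$. The $Z_j$ are independent $\mathcal N(\theta_j,1)$ variables, and

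$$R^2=\kappa Z_1^2+R_\perp^2,\qquad R_\perp^2=\sum_{j\ge2}\kappa_jZ_j^2.$$

Finally, let

$$\xi=Z_1-\theta_1,\qquad z=\sum_{j\ge2}\kappa_j\theta_j^2,\qquad w^2=\delta^\top V\delta+\nu^2,\qquad M=\max(\mu,\sigma).$$

**Lemma A.1.**

(i) $1/n_1\le2\rho_1$, $\ \kappa\le\rho_2b^2$, *and* $\lambda_{\max}(V)\le\rho_2b$.

(ii) $\delta^\top\Sigma_1\delta+\tau^2\le\sigma^2\le4(\delta^\top B\delta+\tau^2)$, *and* $w\le\min(\sigma,\mu+\nu)$.

(iii) $w^2\le2\rho_0M^2$ *and* $\mu^2\kappa\le4\rho_2M^4$.

*Proof.* For (i), use $\operatorname{tr}(\Sigma_1V)=n_1\operatorname{tr}(V_1V)\le n_1\nu^2$, $B\succeq\Sigma_1$ and $B\succeq bI_p$.

For (ii), use $\nu^2/2\le\operatorname{tr}V_1^2+\operatorname{tr}V_2^2\le\nu^2$ and $\delta^\top V\delta\le\nu\mu\le\tau\mu$ in the definitions.

By (ii), $\mu b\le\delta^\top B\delta\le\sigma^2+\sigma\mu\le2M^2$. By (i), $w^2\le\rho_2b\mu+\rho_1\tau^2$ and $\mu^2\kappa\le\rho_2(\mu b)^2$. These give (iii). □

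Let $\tilde\sigma^2$ be $\hat\sigma^2$ with $\hat d_\ell$ in place of $\max(0,\hat d_\ell)$. It is a polynomial of degree four, it is unbiased for $\sigma^2$, and $\tilde\sigma^2\le\hat\sigma^2$.

**Lemma A.2.** *We have $\operatorname{var}X\le4w^2$ and $\operatorname{var}\hat\mu\le4w^2$. If $U$ is any of $4R^2$, $\tilde\sigma^2$ and $\hat\sigma^2$, then*

$$\mathrm E(U-\sigma^2)^2\lesssim\sigma^2(\kappa+\rho_0M^2).$$

*Proof.* The first bound follows from the formula for $\sigma^2$. The second follows from

$$\operatorname{var}\hat\mu=4\delta^\top V\delta+4\operatorname{tr}(V_1V_2)+2\sum_\ell\frac{n_\ell}{n_\ell-1}\operatorname{tr}V_\ell^2.$$

For the last assertion, by Lemma A.1 it suffices to obtain a bound of order $\sigma^2(\kappa+w^2+\sigma^2/n_1)$. For $U=4R^2$, this follows from $\operatorname{var}R^2=\sum\kappa_j^2(2+4\theta_j^2)\le4\kappa\mathrm ER^2$ and $0\le\sigma^2-4\mathrm ER^2\le4w^2$.

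In terms of centered observations, the kernel of $\hat d_\ell$ is

$$(\pm\delta+\mathbf y_{\ell i}-\mathbf y_{\ell'i'})^\top H(\pm\delta+\mathbf y_{\ell j}-\mathbf y_{\ell'j'}),$$

where $H=gg^\top$ and $g\sim\mathcal N_p(0,\Sigma_\ell)$ is independent of the outer factors. Expand the outer factors and write $H=\Sigma_\ell+(H-\Sigma_\ell)$.

Two copies of a nonconstant term are uncorrelated unless the second uses every observation in the outer factors of the first. For a term containing $H-\Sigma_\ell$, the second copy must also use one of the two observations in the first copy's $H$. Each required observation contributes a factor $O(1/n_1)$ or $O(1/n_2)$ to the proportion of such pairs, according to its sample. For fixed vectors $u,v$, we have $\operatorname{var}(u^\top Hv)\le2(u^\top\Sigma_\ell u)(v^\top\Sigma_\ell v)$. Summing over the terms, with $q_\ell=\delta^\top\Sigma_\ell\delta+\operatorname{tr}(\Sigma_\ell V)$, we obtain

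$$\operatorname{var}\hat d_\ell\lesssim\delta^\top\Sigma_\ell V\Sigma_\ell\delta+\operatorname{tr}\{(\Sigma_\ell V)^2\}+\frac{q_\ell^2}{n_\ell}\le\lambda_{\max}(\Sigma_\ell V)q_\ell+\frac{q_\ell^2}{n_\ell}.$$

Since $q_1\le\sigma^2$ and $q_2/n_2\le w^2$, it follows that $\operatorname{var}\hat d_1\lesssim\kappa\sigma^2+\sigma^4/n_1$ and $\operatorname{var}(\hat d_2/n_2)\lesssim w^4$.

The kernel of the U-statistic $\hat a_\ell$ has second moment $\lesssim(\operatorname{tr}\Sigma_\ell^2)^2$ by (A.1). Therefore

$$\operatorname{var}\hat a_\ell\lesssim(\operatorname{tr}\Sigma_\ell^2)^2/n_\ell.\tag{A.3}$$

So the terms of $\tilde\sigma^2$ involving $\hat a_1$ or $\hat a_2$ have variance $\lesssim\sigma^4/n_1+\nu^4$.

For symmetric $A$, $\operatorname{var}\operatorname{tr}(AS_\ell)=2\operatorname{tr}\{(A\Sigma_\ell)^2\}/(n_\ell-1)$. Conditioning on $S_2$ gives

$$\operatorname{var}\{\operatorname{tr}(S_1S_2)/n_2\}\lesssim\{\operatorname{tr}(\Sigma_1V_2)\}^2/n_1+\operatorname{tr}\{(\Sigma_1V_2)^2\}\le\sigma^4/n_1+\kappa\sigma^2.$$

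This proves the assertion for $\tilde\sigma^2$. Truncation at zero does not increase $|\hat d_\ell-\delta^\top\Sigma_\ell\delta|$, so the same termwise bounds prove it for $\hat\sigma^2$. □

Call the parameters *exceptional* if $\mu<\sigma$ and $\kappa>\rho_0\sigma^2$.

**Lemma A.3.** *Let $(T,r)$ be $(X,2R)$ or $(\hat\mu,\hat\sigma)$, and put $\mathcal E=\Phi(-T/r)-\Phi(-\mu/\sigma)$.*

(i) *If the parameters are not exceptional, then $\mathrm E\mathcal E^2\lesssim\rho_0$.*

(ii) *If they are exceptional, then $\mathrm E(\mathcal E^2;r\ge\sigma/2)\lesssim\rho_0$. Moreover, there is a polynomial $D$ in the data, of degree two or four respectively, such that $\|D\|_2^2\lesssim\kappa/\sigma^2$ and $D\ge1$ on $\{r<\sigma/2\}$.*

*Proof.* We claim that if $\mu\ge\sigma$ or $r\ge\sigma/2$, then

$$|\mathcal E|\lesssim\frac{|T-\mu|}{M}+\frac{\mu|r-\sigma|}{M^2}.\tag{A.4}$$

If $\mu<\sigma$ and $r\ge\sigma/2$, this follows from $|\mathcal E|\le|T/r-\mu/\sigma|$. If $\mu\ge\sigma$ and $T<\mu/2$, it is trivial. On the region $T\ge\mu/2$, $r>0$, both partial derivatives of $\Phi(-T/r)$ are $O(1/\mu)$, because $x\Phi'(x)$ and $x^2\Phi'(x)$ are bounded. This covers the remaining case.

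By Lemma A.2, $\mathrm E(r-\sigma)^2\le\sigma^{-2}\mathrm E(r^2-\sigma^2)^2\lesssim\kappa+\rho_0M^2$. By Lemma A.1(iii), the right side of (A.4) therefore has second moment $\lesssim\rho_0$.

If $\mu<\sigma$ and $\kappa\le\rho_0\sigma^2$, then $\Pr(r<\sigma/2)\lesssim\rho_0$ by Chebyshev's inequality, which completes (i). In (ii), take $D=2(1-4R^2/\sigma^2)$ or $D=2(1-\tilde\sigma^2/\sigma^2)$ and apply Lemma A.2. □

**Lemma A.4.** *Put $L_\delta=1+\log\{1+\kappa/(z+\tau^2-\kappa)\}$, so that $L_\delta\le L$. For every polynomial $Q$ of degree at most six in the data,*

$$\mathrm E\min(1,|Q|/R)\lesssim\sqrt{\rho_1}+\|Q\|_2L_\delta/\sqrt\kappa.$$

*Proof.* We may assume $\rho_1\le1/2$. Then $\mathrm ER^2\ge\tau^2/2$, and (A.2) gives $\Pr(R\le\nu)\lesssim\sqrt{\rho_1}$. On $\{R>\nu\}$ we have $3R\ge\sqrt\kappa|Z_1|+d$, where $d=(R_\perp^2+\nu^2)^{1/2}$.

Complete $\xi,Z_2-\theta_2,\dots,Z_p-\theta_p$ to a system of independent standard normal coordinates for the data. Condition on all of them except $\xi$, and let $Q_*$ be the conditional $L^2$ norm of $Q$. The Hermite expansion in $\xi$ gives $|Q|\lesssim Q_*(1+|\xi|)^6$. The function $(1+|x|)^6\Phi'(x)$ is bounded and integrable. Splitting the integral at $|Z_1|=1$, we get

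$$\mathrm E_\xi\frac{|Q|}{\sqrt\kappa|Z_1|+d}\lesssim\frac{Q_*}{\sqrt\kappa}\Big\{1+\log\Big(1+\frac\kappa{d^2}\Big)\Big\}.$$

Since $\mathrm Ed^2=z+\tau^2-\kappa$, the expression in braces is at most $L_\delta+\log_+(\mathrm Ed^2/d^2)$. The last term has a bounded second moment by (A.2). The Cauchy–Schwarz inequality and $\mathrm EQ_*^2=\|Q\|_2^2$ finish the proof. □

Write $\lambda=\lambda_{\min}(\Sigma_1)=b-\tau$. We will use the implication

$$\kappa\ge\tau^2/2\ \text{ and }\ \rho_2\le1/8\quad\Longrightarrow\quad\lambda\ge b/2\ \text{ and }\ \tau/\lambda\lesssim\sqrt{\rho_2}.\tag{A.5}$$

It follows from $\tau^2\le2\kappa\le2\rho_2b^2$.

### B. Proof of Theorem 2.1

We may assume $\rho\le1/8$. By Lemma A.3, it remains to treat exceptional parameters and the event $\{2R<\sigma/2\}$. On that event,

$$|\mathcal E|\le\min(1,|X|D^2/R)+(\mu/\sigma)D^2.$$

The second term has expectation $\lesssim\mu\kappa/\sigma^3\lesssim\sqrt{\rho_2}$, by Lemma A.1(iii) and $\kappa\le\sigma^2$. By (A.1), $\|XD^2\|_2\lesssim(\mu+w)\kappa/\sigma^2$. In view of Lemma A.4, it suffices to prove that

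$$(\mu+w)\sqrt\kappa\,L_\delta/\sigma^2\lesssim\sqrt\rho.\tag{B.1}$$

If $\kappa\le\tau^2/2$, then $L_\delta\le2$, and (B.1) follows from Lemma A.1(iii).

Suppose that $\kappa>\tau^2/2$. We have

$$\mu\le2\theta_1^2\nu+2z/\lambda,\qquad w\le\mu+\nu,\qquad \kappa(1+\theta_1^2)+z\le\sigma^2.$$

Thus $\mu+w\lesssim\nu\sigma^2/\kappa+z/\lambda$. Also $zL_\delta\le z+\kappa\le\sigma^2$. By (A.5), the left side of (B.1) is therefore

$$\lesssim\frac{\nu L}{\sqrt\kappa}+\frac{\sqrt\kappa}\lambda\lesssim\sqrt{\rho_1}\,L+\sqrt{\rho_2}.\qquad\square$$

### C. Proof of Theorem 2.2

We may assume $\rho_0\le1/2$. By Lemma A.3, it remains to treat exceptional parameters and the event $\{\hat\sigma<\sigma/2\}$. Let

$$F=\{\hat a_1\ge\tfrac12\operatorname{tr}\Sigma_1^2,\ \operatorname{tr}(S_1\Sigma_2)\ge\tfrac12\operatorname{tr}(\Sigma_1\Sigma_2)\},\qquad Y=\frac{\operatorname{tr}(S_1S_2)}{\operatorname{tr}(S_1\Sigma_2)}.$$

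By (A.3), the variance formula for $\operatorname{tr}(AS_1)$ and Chebyshev's inequality, $\Pr(F^c)\lesssim1/n_1\lesssim\rho_0$.

Given $S_1$, the variable $Y$ is a convex combination of $\chi_k^2/k$ variables with $k=n_2-1\ge3$. Jensen's inequality gives $\mathrm EY^{-5/4}\le\mathrm E(\chi_k^2/k)^{-5/4}\lesssim1$.

Every term of $\hat\sigma^2$ is nonnegative. So on $F$,

$$\hat\sigma^2\ge2\min(1,Y)\operatorname{tr}(\Sigma_1V)\ge\min(1,Y)\tau^2.$$

On $F\cap\{\hat\sigma<\sigma/2\}$, it follows that

$$\mathcal E^2\lesssim\tau^{-2}(1+Y^{-1})(\hat\mu^2+\mu^2)D^4.$$

Apply Hölder's inequality with exponents $5/4$ and $5$, then (A.1), $\kappa\le\tau^2$ and Lemma A.1(iii). The expectation of the right side is

$$\lesssim\frac{(\mu^2+w^2)\kappa^2}{\tau^2\sigma^4}\le\frac{(\mu^2+w^2)\kappa}{\sigma^4}\lesssim\rho_0.$$

This proves the first assertion. The second follows from it and Theorem 2.1. □

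### D. Proof of the lower bound in Theorem 2.3

Let $\check e$ have MSE at most $\gamma^2$ for all means. We may assume $0\le\check e\le1$. We integrate the Cramér–Rao inequality and its second-order (Bhattacharyya) version between parameters at which $e$ differs. The use of information inequalities for minimax bounds is classical; see Brown and Low [3].

Restrict the means to $\boldsymbol\mu_1=V_1V^{-1}\delta$ and $\boldsymbol\mu_2=-V_2V^{-1}\delta$. The likelihood ratio with respect to $\delta=0$ is $\exp(\delta^\top V^{-1}\hat\delta-\delta^\top V^{-1}\delta/2)$. Put $f(\delta)=\mathrm E_\delta\check e$ and $s=V^{-1}(\hat\delta-\delta)$. Then $|f-e|\le\gamma$. For a vector $h$ and a positive semidefinite matrix $\Gamma$,

$$|h^\top\nabla f|=|\operatorname{cov}(\check e,h^\top s)|\le\gamma(h^\top V^{-1}h)^{1/2},$$

$$|\operatorname{tr}(\Gamma\nabla^2f)|=|\operatorname{cov}(\check e,s^\top\Gamma s)|\le\gamma[2\operatorname{tr}\{(\Gamma V^{-1})^2\}]^{1/2}.$$

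Let $\Delta\sim\mathcal N_p(0,\Gamma)$, so that $\frac d{dt}\mathrm Ef(\sqrt t\Delta)=\frac12\mathrm E\operatorname{tr}\{\Gamma\nabla^2f(\sqrt t\Delta)\}$. Integrating the two inequalities gives

$$|e(\delta+h)-e(\delta)|\le\gamma\{2+(h^\top V^{-1}h)^{1/2}\},\tag{D.1}$$

$$|\mathrm Ee(\Delta)-e(0)|\le\gamma\big(2+[\operatorname{tr}\{(\Gamma V^{-1})^2\}]^{1/2}\big).\tag{D.2}$$

We also need two crude bounds:

$$e\le\sigma^2/\mu^2,\qquad\text{and}\qquad e\ge2^{-8}\ \text{ if }\ \mu\le\sigma/16.\tag{D.3}$$

The first is Chebyshev's inequality. For the second, note that $W_0=(W-\mu)/\sigma$ is a sum of independent terms $\alpha(g^2-1)+\beta g$ with $g$ standard normal. Each has fourth cumulant $48\alpha^4+48\alpha^2\beta^2\le12(2\alpha^2+\beta^2)^2$. Thus $\mathrm EW_0^4\le15$, and Hölder's inequality gives $\mathrm E|W_0|\ge1/4$. The claim follows from

$$1/8\le\mathrm E\max(0,-W_0)\le1/16+\Pr(W_0\le-1/16)^{1/2}.$$

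In particular, $e(0)\ge2^{-8}$.

*Step 1: $\gamma^2\gtrsim\rho_2$.* Choose $h$ with $h^\top Bh=b^2$ and $h^\top V^{-1}h=1/\rho_2$. Choose $u$ with $Bu=bu$ and $\|u\|^2=b$.

If $a^\top Ba=b^2$ and $k\ge1$, then $\sigma\le3kb$ at $\delta=ka$, by Lemma A.1(ii). So (D.3) gives $e(ka)\le2^{-10}$ whenever $k\|a\|^2\ge96b$. In particular, $e(96u)\le2^{-10}$.

Let $\eta$ be a small absolute constant.

- If $\|h\|^2\ge\eta^2b$, then $e(96\eta^{-2}h)\le2^{-10}$. We compare this point with $0$.
- If $\|h\|^2<\eta^2b$, take $\delta=96u+h/\eta$. Then $\mu\le97^2b$, while
$$\sigma^2\ge\delta^\top B\delta-\tau\mu\ge\{(1/\eta-96)^2-97^2\}b^2.$$
For small enough $\eta$, (D.3) gives $e(\delta)\ge2^{-8}$. We compare this point with $96u$.

In either case, two points differ by a bounded multiple of $h$, and their values of $e$ differ by at least $2^{-9}$. Now (D.1) and $\rho_2\le2$ give $\gamma\gtrsim\sqrt{\rho_2}$.

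*Step 2: $\gamma^2\gtrsim\rho_1$.* By Step 1, we may assume $\rho_1\ge4\rho_2$. Let $v_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $V$. Put $a_j=u_j^\top\Sigma_1u_j$ and $J=\{j:a_j\le\tau\}$. Since $v_j\le\rho_2b\le\rho_2(a_j+\tau)$,

$$\sum_{j\notin J}v_j^2\le2\rho_2\sum_jv_ja_j\le2\rho_2\tau^2\le\nu^2/2.$$

Hence $\nu_J^2=\sum_{j\in J}v_j^2\ge\nu^2/2$. For $k\ge1$, take $\Gamma=k\tau\nu_J^{-2}\sum_{j\in J}v_j^2u_ju_j^\top$. Then

$$\operatorname{tr}\Gamma=k\tau,\qquad\operatorname{tr}(B\Gamma)\le2k\tau^2,\qquad\operatorname{tr}\{(\Gamma V^{-1})^2\}\le2k^2/\rho_1.$$

By Lemma A.1(ii), the expectation of $\sigma^2$ at $\delta=\Delta$ is at most $12k\tau^2$. By (D.3) and (A.2),

$$\mathrm Ee(\Delta)\le\Pr(\|\Delta\|^2\le k^{3/4}\tau)+12k^{-1/2}\le2k^{-1/8}+12k^{-1/2}.$$

This is at most $2^{-10}$ for a large absolute constant $k$. Then (D.2) gives $\gamma\gtrsim\sqrt{\rho_1}$.

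*Step 3: $\gamma^2\gtrsim\rho_1L^2$.* By Steps 1 and 2, we may assume

$$\rho_1L^2\ge K\rho_0,\tag{D.4}$$

where $K$ is a large absolute constant chosen last. The other constants in this step do not depend on $K$.

By (D.4), $L^2\ge K$ and $\rho_0\le2/K$. So $\zeta=(\tau^2-\kappa)/\tau^2=\exp(1-L)$ is small, and (A.5) applies. Note that $\nu^2+\sum_{j\ge2}\kappa_j=\zeta\tau^2$.

We first bound $\operatorname{tr}V_1$. Since $V\succeq V_1$, we have $\kappa_j\ge\lambda_j(\Sigma_1)^2/n_1$. As $p\ge2$,

$$\lambda\operatorname{tr}V_1\le\sqrt{\kappa_1\kappa_p}+\sum_{j\ge2}\kappa_j\le2\sqrt\zeta\,\tau^2.$$

By (A.5) and $\sqrt\zeta L\lesssim1$,

$$L\operatorname{tr}V_1\lesssim\tau\sqrt{\rho_2}.\tag{D.5}$$

With (D.4), this gives $\operatorname{tr}V_1\lesssim\nu/\sqrt K$. Since $\operatorname{tr}V\ge\nu$, we have $\operatorname{tr}V_2\ge\nu/2$ for large $K$.

Now let $\delta=0$. Put $P=\operatorname{tr}S_2/n_2$ and $Q=\|\bar{\mathbf y}_1\|^2+\operatorname{tr}S_1/n_1$, so that $\|Q\|_2\lesssim\operatorname{tr}V_1$. From $\|\bar{\mathbf y}_2\|^2\le2\|\hat\delta\|^2+2\|\bar{\mathbf y}_1\|^2$ we get $X\le-P+2R^2/\lambda+Q$. Hence

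$$e^*\ge\Phi\{P/(2R)\}-R/\lambda-\min(1,Q/R).$$

The two subtracted terms have expectation $\lesssim\sqrt{\rho_0}$, by $\mathrm ER\le\tau$, (A.5), Lemma A.4 and (D.5).

The variables $P$, $R_\perp$ and $Z_1$ are independent. The events $P\ge\nu/32$ and $R_\perp^2\le2\zeta\tau^2$ each have probability at least $1/2$, by (A.2) and Markov's inequality. Suppose that both occur and that $\sqrt\zeta\le|Z_1|\le1$. Then $R\le2\tau|Z_1|$ and $\nu\le\tau|Z_1|$, so

$$\Phi\{P/(2R)\}-\tfrac12\gtrsim\sqrt{\rho_1}/|Z_1|.$$

The left side is always nonnegative. Integrating over $Z_1$, we obtain absolute constants $c,C>0$ such that

$$e(0)-\tfrac12\ge c\sqrt{\rho_1}\,L-C\sqrt{\rho_0}.\tag{D.6}$$

Next let $\delta=kh_1$ with $k\ge1$. Then $\delta^\top V^{-1}\delta=k^2$ and $\|X\|_2\lesssim k^2\nu$. If $|\xi|\le k/2$, then $R\ge k\sqrt\kappa/2$. Otherwise $|2\xi/k|^3\ge1$. Thus

$$|e^*-\tfrac12|\le\frac{|X|}{k\sqrt\kappa}+\min\Big(1,\frac{|X(2\xi/k)^3|}R\Big).$$

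By (A.1) and Lemma A.4,

$$|e(kh_1)-\tfrac12|\lesssim\sqrt{\rho_1}\,(k+L/k).$$

Combining this with (D.4) and (D.6) gives

$$e(0)-e(kh_1)\ge\Big(c-\frac{C'}k-\frac{C'k}{\sqrt K}\Big)\sqrt{\rho_1}\,L$$

for an absolute constant $C'$. Choose $k$, and then $K$, so that the factor in parentheses is at least $c/2$. Then (D.1) gives $\gamma\gtrsim\sqrt{\rho_1}L$.

Steps 1 and 3 together give $\gamma^2\gtrsim\rho$. □

### E. Proof of Proposition 2.1

A prime marks a quantity computed without $\mathbf x_{1n_1}$.

(i) We use two published results.

- For a rule symmetric in $n$ i.i.d. training observations, the mean squared difference between the leave-one-out estimate and the conditional error is at most $1/n+6\pi$. Here $\pi$ is the probability that deleting one training observation changes the decision at a new observation [6, Theorem 24.2].
- A nonzero polynomial $Q$ of degree at most two in jointly normal variables satisfies $\Pr(|Q|\le x\|Q\|_2)\lesssim\sqrt x$ [4].

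We apply the first result conditionally on the second sample and then take expectations. The statistic $W$ is the average of its $n_1$ deleted versions. By symmetry and the formula for $\sigma^2$,

$$\mathrm E(W'-W)^2=\operatorname{var}W'-\operatorname{var}W\lesssim\sigma^2/n_1.$$

Consequently,

$$\pi\le\Pr(|W|\le x\sigma)+\Pr(|W'-W|\ge x\sigma)\lesssim\sqrt x+\frac1{n_1x^2}.$$

Taking $x=n_1^{-2/5}$ gives $\mathrm E\{c(2|1)-e^*\}^2\lesssim n_1^{-1/5}\lesssim\rho^{1/5}$. Theorem 2.1 gives $\operatorname{var}e^*\lesssim\sqrt\rho$, and the bound follows. The statement on consistency then follows from Corollary 2.1.

(ii) Here $\kappa\asymp\tau^2\asymp n^{-1/2}$, $\ \nu^2\asymp\tau^2-\kappa\asymp1/n$ and $b\asymp1$. These give the stated order of $\rho$. By Theorem 2.1, $e(0)\to1/2$.

The event $F=\{\|\bar{\mathbf y}_2\|\le n^{-1/2},\ \operatorname{tr}S_2\ge\sqrt n/2\}$ depends only on the second sample, and $\Pr(F)\asymp n^{-1/4}$ for large $n$. Given $F$, we have $X'\le-n^{-1/2}/4$ with probability tending to one, and $R'\le3n^{-1/2}$ with probability at least $1/2$. Hence, for an absolute constant $c_0>0$ and all large $n$,

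$$\mathrm E\{c(2|1)\mid F\}=\mathrm E[\Phi\{-X'/(2R')\}\mid F]\ge\tfrac12+c_0.$$

Jensen's inequality now gives $\mathrm E\{c(2|1)-e\}^2\gtrsim\Pr(F)\asymp n^{-1/4}$. □
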